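\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Learning an Arbitrary Bregman Divergence:\\ Minimax Rates, and Why Triplets Cost One More Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every convex function generates a Bregman divergence, but existing guarantees for learning one from comparisons require a Lipschitz generator with few affine pieces. We determine, up to logarithmic factors, the minimax rate for the class of \emph{all} Bregman divergences. Given $m$ comparisons drawn from a bounded density on a bounded convex domain in $\R^d$, $d\ge2$, the optimal error is $m^{-1/(d+1)}$ for similar/dissimilar pairs and for quadruplets. For triplets it is polynomially larger: $m^{-1/(d+2)}$. The upper bounds hold uniformly over all convex functions and under arbitrary label noise, with no condition on size, slope or curvature. Without noise they are attained in polynomial time by an unregularized linear program. The main step is a geometric theorem: the tangent planes of any convex function at $n$ random points determine all but $O(d\,n^{-1/(d+1)})$ of its triplet comparisons and all but $\widetilde O(n^{-1/d})$ of its quadruplet comparisons.
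\end{abstract}

\section{Introduction}

Bregman divergences include many of the dissimilarities used in machine learning, and each of them supports a $k$-means-type clustering algorithm \cite{banerjee}. The divergence generated by a convex function $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y)$. Siahkamari, Xia, Saligrama, Casta\~n\'on and Kulis \cite{source} proposed to learn an arbitrary divergence of this form from relative comparisons. Their method, PBDL, fits a maximum of affine functions by linear programming.

Their analysis leaves open whether an arbitrary divergence can in fact be learned. Their approximation theorem needs a Lipschitz gradient, which the generators of the KL, Itakura--Saito and LogDet divergences lack on their natural domains. Their generalization bound has order $KL/\sqrt m$, for $K$ affine pieces of slope at most $L$. PBDL uses one piece per training point, so for continuous data $K$ is proportional to $m$ and the bound does not tend to zero.

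Normalizing $\phi$ does not remove these restrictions. A comparison between two tiny divergences counts as much as one between two huge divergences, and a single convex function can range over arbitrarily many orders of magnitude. An additive approximation of $\phi$ and $\nabla\phi$ may therefore get a constant fraction of the comparisons wrong. We avoid additive approximation. We ask instead which comparisons are \emph{forced by convexity} once a few tangent planes are known.

Our contributions are the following.
\begin{itemize}
\item For every convex function, some max-affine function with $K$ pieces reproduces all but $\widetilde O(K^{-1/d})$ of its pair or quadruplet comparisons. For triplets the fraction is $O(K^{-1/(d+1)})$. Both exponents are optimal.
\item Training error converges to test error uniformly over all Bregman divergences, at rate $\widetilde O(m^{-1/(d+1)})$ for pairs and quadruplets and $\widetilde O(m^{-1/(d+2)})$ for triplets. This covers PBDL with one piece per training point.
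\item No learner improves either exponent, even with noiseless labels and $C^\infty$ generators. Thus triplets, the most common form of supervision, are harder than quadruplets by exactly one dimension.
\end{itemize}
The results are stated in Section~\ref{sec:analysis} and proved in the appendix.

\section{Related work}

Bregman divergences have been learned with fixed basis functions \cite{wu}, with max-affine functions \cite{source}, and with neural networks \cite{cilingir,lu}. The closest work is \cite{source}, from which we take the problem and the linear program. To our knowledge, even consistency was not known for the unrestricted class. Park and Kim \cite{park} recently proved that $K^{-1/d}$ is the sharp rate for max-affine approximation in $W^{1,p}$ of convex functions with Lipschitz gradient. Our error measure is ordinal and needs no regularity. For triplets it has a different exponent.

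Statistical guarantees for comparisons are available for Mahalanobis metrics \cite{bellet,jain}, their kernel versions \cite{tatli}, and distances on finite sets \cite{alon}. Kumar and Dasgupta \cite{kumar} treat general smooth distances. Their learner chooses its own triplets, and it uses a number of queries roughly quadratic in the size of a cover whose mesh depends on the smoothness constants.

Several of our tools are borrowed. The exchangeability argument in A2 is in the tradition of Efron \cite{efron} and uses Wendel's formula \cite{wendel}. The covering in A3 adapts the economic cap covering of B\'ar\'any and Larman \cite{barany} to sections of convex functions, as studied in \cite{caffarelli}. Measuring how many labels can be inferred from a small amount of richer information is also the idea behind inference dimension \cite{kane}. The counting in A4 follows Goldberg and Jerrum \cite{goldberg}. That chaining gives optimal rates for large classes of sets is known; see Han \cite{han}. The lower bounds combine Assouad's method \cite{assouad} with parabolic caps, as in \cite{bronshtein}, and with the classical device of convexifying a function by exponentiating it.

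\section{Problem Formulation and Approach}

Let $d\ge2$, let $\Omega\subset\R^d$ be a nonempty bounded open convex set, and let $\mu$ be the uniform distribution on $\Omega$. A \emph{generator} is any convex function $\phi:\Omega\to\R$, together with a Borel choice $\nabla\phi(y)$ of a subgradient at each point. The choice matters only on a null set, and $\phi$ may be unbounded. We write
\[
\ell^\phi_y(x)=\phi(y)+\nabla\phi(y)^T(x-y),\qquad D_\phi(x,y)=\phi(x)-\ell^\phi_y(x).
\]
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $d$. They may change from line to line. The notation $\widetilde O$ also hides logarithms.

\subsection{Loss Functions}

A comparison is a tuple $\omega\in\Omega^k$. We discard the null set of tuples with repeated entries. A generator assigns the label $h_\phi(\omega)=1$ if the condition in the table holds, and the label $0$ otherwise. The table also defines an exponent $s$ and a rate $r_m$.
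\begin{center}
\begin{tabular}{lclcl}
\toprule
Supervision & $k$ & Condition & $s$ & $r_m$\\
\midrule
Pairs & 2 & $D_\phi(x,y)<1$ & $d$ & $(\log^2 m/m)^{1/(d+1)}$\\
Quadruplets & 4 & $D_\phi(x,y)<D_\phi(z,w)$ & $d$ & $(\log^2 m/m)^{1/(d+1)}$\\
Left triplets & 3 & $D_\phi(x,y)<D_\phi(x,z)$ & $d+1$ & $(\log m/m)^{1/(d+2)}$\\
Right triplets & 3 & $D_\phi(x,y)<D_\phi(z,y)$ & $d+1$ & $(\log m/m)^{1/(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}
There are two kinds of triplets because $D_\phi$ is asymmetric.

The learner receives $m$ independent samples $(\omega_t,b_t)$ from a distribution $P$ on $\Omega^k\times\{0,1\}$. Our only assumption is that
\begin{equation}\label{eq:density}
\text{the law of $\omega$ has density at most $\Lambda$ with respect to $\mu^k$.}
\end{equation}
The entries of a tuple may be dependent, and the density need not be bounded below. The test and training errors are
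\[
\err(\phi)=P\big(h_\phi(\omega)\ne b\big),\qquad \err_m(\phi)=\frac1m\sum_{t=1}^m 1\big[h_\phi(\omega_t)\ne b_t\big].
\]

\subsection{Convex piecewise linear fitting}

We use the standard criterion for convex interpolation.

\begin{lemma}[{\cite[Section 6.5.5]{boyd}}]\label{lem:interp}
A convex function with values $z_i$ and subgradients $p_i$ at the points $y_1,\dots,y_n$ exists if and only if
\begin{equation}\label{eq:interp}
z_i\ge z_j+p_j^T(y_i-y_j)\qquad\text{for all }i,j.
\end{equation}
In that case $x\mapsto\max_i\{z_i+p_i^T(x-y_i)\}$ is such a function.
\end{lemma}

A \emph{sketch} of size $n$ is a list $\sigma=(y_i,z_i,p_i)_{i\le n}$ that satisfies \eqref{eq:interp}. The points $y_i\in\Omega$ are its \emph{landmarks}. Let $V(\sigma)$ be the set of generators $\psi$ with $\psi(y_i)=z_i$ and $p_i\in\partial\psi(y_i)$ for all $i$. Define
\[
H_b(\sigma)=\{\omega: h_\psi(\omega)=b\text{ for some }\psi\in V(\sigma)\},\qquad U(\sigma)=H_0(\sigma)\cap H_1(\sigma).
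\]
Thus $U(\sigma)$ is the set of comparisons that the sketch leaves \emph{undecided}. Outside it, all members of $V(\sigma)$ agree, including the max-affine function of Lemma~\ref{lem:interp}. Sketches are a tool for the analysis. The learner observes only binary labels.

\subsection{Metric Learning Algorithm}\label{sec:algo}

Suppose that $b_t=h_\phi(\omega_t)$ for an unknown generator $\phi$. Introduce variables $(z_i,p_i)$ for each point $y_i$ that occurs in the sample. Let $\Delta_t$ be the left side minus the right side of the $t$-th comparison, where $D(y_i,y_j)=z_i-z_j-p_j^T(y_i-y_j)$. Find any solution of
\begin{equation}\label{eq:lp}
\text{the inequalities \eqref{eq:interp}},\qquad \Delta_t\le-1\ \text{ if }b_t=1,\qquad \Delta_t\ge0\ \text{ if }b_t=0.
\end{equation}
Return the max-affine function $\hat\phi$ of Lemma~\ref{lem:interp}, with $\nabla\hat\phi(y_i)=p_i$. For pairs, replace the threshold $1$ by a variable $\theta\ge1$ and return $\hat\phi/\theta$.

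This linear program has $O(m)$ variables and $O(m^2)$ constraints. A large multiple of $\phi$ is feasible, and every solution has training error zero.

Program \eqref{eq:lp} is a hard-margin form of PBDL, which minimizes the total hinge loss plus $\lambda$ times the largest slope. If no training comparison is a tie, a multiple of $\phi$ has zero hinge loss. For all sufficiently small $\lambda$, depending on the sample, the optimal value of PBDL is then below $1$. So its output also has training error zero.

\subsection{Analysis}\label{sec:analysis}

We show that i) a small sketch decides most comparisons; ii) small sketches form a class of low complexity; iii) the class of all Bregman divergences therefore generalizes; and iv) the resulting exponents are optimal.

\medskip\noindent\textbf{Approximation Guarantees.} The first result is the geometric core of the paper.

\begin{theorem}\label{thm:approx}
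Let $\phi$ be any generator. Let $\sigma=(Y_i,\phi(Y_i),\nabla\phi(Y_i))_{i\le n}$, where $n\ge2$ and the $Y_i$ are independent with law $\mu$. Then
\[
\E\,\mu^k(U(\sigma))\le\alpha(n):=
\begin{cases}
C\,(\log n/n)^{1/d}&\text{for pairs and quadruplets,}\\
50\,d\,n^{-1/(d+1)}&\text{for left and right triplets.}
\end{cases}
\]
In particular, for every $K\ge2$ some max-affine function $f$ with at most $K$ pieces satisfies $\mu^k(h_f\ne h_\phi)\le\alpha(K)$.
\end{theorem}

\noindent\textbf{Complexity of Sketches.} Although $V(\sigma)$ is infinite-dimensional, the labels it allows depend on only $n(2d+1)$ real numbers.

\begin{lemma}\label{lem:growth}
Let $2\le n\le m$ and fix $2m$ tuples. As $\sigma$ ranges over the sketches of size $n$, the pair of sets $(H_0(\sigma),H_1(\sigma))$ has at most $m^{Cn}$ different traces on these tuples.
\end{lemma}

\noindent\textbf{Generalization Error.} Together these give a bound that involves no parameter of the generator.

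\begin{theorem}\label{thm:gen}
Assume \eqref{eq:density} and let $m\ge2$. With probability at least $1-\exp(-m^{1/3})$,
\[
|\err(\psi)-\err_m(\psi)|\le C\Lambda\,r_m\qquad\text{for every generator }\psi.
\]
On this event, every minimizer of $\err_m$ has test error at most $\inf_\psi\err(\psi)+2C\Lambda r_m$. If the labels come from a generator, every solution of \eqref{eq:lp} has test error at most $C\Lambda r_m$.
\end{theorem}

\noindent\textbf{Lower Bounds.} Call a generator \emph{smooth} if it is $C^\infty$ with positive definite Hessian. Smooth generators satisfy the classical definition of a Bregman divergence.

\begin{theorem}\label{thm:lower}
The following hold for every $\Omega$ and each of the four kinds of supervision.
\begin{enumerate}
\item[1)] Let $m\ge1$ and consider any learner, possibly randomized, whose output is an arbitrary classifier. There is a smooth generator $\phi$ such that, when $\omega\sim\mu^k$ and $b=h_\phi(\omega)$, the expected test error after $m$ samples is at least $c\,m^{-1/(s+1)}$.
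\item[2)] For every $K\ge2$ there is a smooth generator $\phi$ such that every max-affine function $f$ with at most $K$ pieces satisfies $\mu^k(h_f\ne h_\phi)\ge c\,(K\log K)^{-1/s}$.
\end{enumerate}
\end{theorem}

So, for fixed $d$ and $\Lambda$ and up to logarithms, excess error $\epsilon$ takes $\epsilon^{-(d+1)}$ pairs or quadruplets and $\epsilon^{-(d+2)}$ triplets. This holds with or without label noise.

\section{Discussion and Observations}

\textbf{Why triplets are harder.} The intuition behind Theorem~\ref{thm:lower} comes from $\phi=e^{Ng}$ with $N$ large. The order of magnitude of $D_\phi(x,y)$ is typically set by $\max\{g(x),g(y)\}$, so a random quadruplet only compares values of $g$. In a triplet, the contribution of the shared point cancels, and the label often depends on the \emph{direction} of a gradient. This direction can be turned by an angle $\epsilon$ independently in cells of size $\epsilon\times\dots\times\epsilon\times\epsilon^2$. There are about $\epsilon^{-(d+1)}$ such cells. These generators are severely ill-conditioned, and the separation concerns the worst case over the class.

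\medskip\noindent\textbf{Some assumption on the data is needed.} Draw the four entries of a quadruplet independently and uniformly from $N$ points on the unit sphere. By Lemma~\ref{lem:interp}, we may prescribe the value $0$ and the subgradient $t_y\,y$ at each point $y$, for any $t_y\ge0$. Then $D(x,y)=t_y(1-x^Ty)$. Choose the $t_y$ independently and uniformly from $\{1,T\}$, with $T$ large in terms of $N$. Consider a quadruplet of distinct points that were not seen in training. With probability $1/2$ we have $t_y\ne t_w$, and then the label is a fair coin. Letting $N\to\infty$ shows that no sample size guarantees an error below $1/4$.

\section{Conclusions}

Convexity alone makes Bregman divergences learnable from comparisons with bounded density, and the optimal exponent depends on whether the compared pairs share a point. Two questions remain open. One is whether the logarithmic factors can be removed. The other is whether the optimal rates can be attained in polynomial time under label noise, where our guarantee is for empirical risk minimization.

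\section*{Appendix}

The appendix is organized as follows:
\begin{itemize}
\item Standard results used in the proofs (A1)
\item Proof of Theorem~\ref{thm:approx} for triplets (A2)
\item Proof of Theorem~\ref{thm:approx} for pairs and quadruplets (A3)
\item Proof of Lemma~\ref{lem:growth} (A4)
\item Proof of Theorem~\ref{thm:gen} (A5)
\item Proof of Theorem~\ref{thm:lower} (A6)
\end{itemize}

\subsection*{A1 Background}

We write $|A|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $B(x,r)$ for an open ball. For an ellipsoid $E$, the set $tE$ is its dilate about its own center. All our statements are invariant under invertible affine changes of coordinates. Besides the theorems of Helly and Tarski--Seidenberg, we use the following facts.

\begin{itemize}
\item[(F1)] \emph{John's theorem.} A bounded convex set $S$ with nonempty interior contains an open ellipsoid $E(S)$ such that $S\subset 2d\,E(S)$.
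\item[(F2)] \emph{Nets.} With probability at least $1-1/n$, a sample of $n\ge2$ independent points from $\mu$ meets every convex subset of $\Omega$ of measure at least $C\log n/n$. This follows from (F1) and the $\epsilon$-net theorem \cite{haussler} for ellipsoids.
\item[(F3)] \emph{Wendel's formula} \cite{wendel}. Draw $j\ge1$ independent uniform points from a convex body symmetric about $0$. Their convex hull misses $0$ with probability $\Pr[\Bin(j-1,\frac12)\le d-1]$. This is at most $\Pr[\Bin(j,\frac12)\le d]$, a bound that also holds for $j=0$.
\item[(F4)] \emph{Sign patterns} \cite{warren,goldberg}. A list of $M$ polynomials of degree at most $C$ in $N$ real variables has at most $(C'M)^N$ sign patterns in $\{-,0,+\}^M$.
\item[(F5)] \emph{Relative deviations} \cite[Theorem 5.1]{boucheron}. Suppose a class of sets has at most $G$ traces on any $2m$ points, and put $t=\log(8G/\delta)/m$. With probability at least $1-\delta$, the empirical measure $P_m$ satisfies $|P(A)-P_m(A)|\le C(\sqrt{P(A)\,t}+t)$ for every $A$ in the class.
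\end{itemize}

\subsection*{A2 Approximation guarantees for triplets}

In A2 and A3 we normalize $|\Omega|=1$ and write $V=V(\sigma)$ and $\ell_y=\ell^\phi_y$. Let $\bar\phi(y)$ be the minimum of $\sum_i\lambda_i\phi(Y_i)$ over convex combinations $\sum_i\lambda_iY_i=y$, and let $\bar\phi(y)=+\infty$ if there are none. Every $\psi\in V$ satisfies
\begin{equation}\label{eq:envelope}
\max_i\ell_{Y_i}\le\psi\le\bar\phi.
\end{equation}
The gap in \eqref{eq:envelope} has no useful numerical bound. Instead we compare both sides with the behavior of $\phi$ at nearby points. For $y\in\Omega$, define the sets of bad displacements
\begin{align*}
W^-(y)&=\{u: y+u\in\Omega,\ \ \ell_{y+u}(y)>\textstyle\max_i\ell_{Y_i}(y)\},\\
W^+(y)&=\{u: y\pm u\in\Omega,\ \ \phi(y+u)+\phi(y-u)-\phi(y)<\bar\phi(y)\}.
\end{align*}
When $y\pm u\in\Omega$, define also the symmetric convex set
\[
M_y(u)=\{u': y\pm u'\in\Omega,\ \ \phi(y+u')+\phi(y-u')\le\phi(y+u)+\phi(y-u)\}.
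\]
For fixed $y$ these are sublevel sets of a single function, and $u\in M_y(u)$. Hence
\begin{equation}\label{eq:rank}
\big|\{u:|M_y(u)|\le t\}\big|\le t\qquad\text{for all }t\ge0.
\end{equation}

\begin{lemma}\label{lem:exchange}
For every $y\in\Omega$ we have $\E|W^-(y)|\le1/n$ and $\E|W^+(y)|\le2(d+1)/n$.
\end{lemma}

\begin{proof}
Let $Y_0\sim\mu$ be one more independent point. Then $\E|W^-(y)|$ is the probability that $\ell_{Y_0}(y)$ is the strict maximum of $n+1$ exchangeable numbers. This is at most $1/(n+1)$.

For the second bound, suppose $y=\sum_i\lambda_i(y+u_i)$ is a convex combination of landmarks with $u_i\in M_y(u)$. Then also $y=\sum_i\lambda_i(y-u_i)$, and Jensen's inequality gives
\[
\bar\phi(y)\le\phi(y+u)+\phi(y-u)-\sum_i\lambda_i\phi(y-u_i)\le\phi(y+u)+\phi(y-u)-\phi(y).
\]
So $u\in W^+(y)$ implies that the hull of the landmarks in $y+M_y(u)$ misses $y$. The number of these landmarks is $\Bin(n,|M_y(u)|)$. By (F3), the event has probability at most $F(|M_y(u)|)$, where $F(t)=\Pr[\Bin(n,t/2)\le d]$. Since $F$ is nonincreasing, \eqref{eq:rank} gives
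\[
\E|W^+(y)|\le\int_0^1F(t)\,dt\le2\sum_{i=0}^d\int_0^1\Pr[\Bin(n,t)=i]\,dt\le\frac{2(d+1)}{n+1}.\qedhere
\]
\end{proof}

Call $(y,u)$ \emph{regular} if $y\pm u\in\Omega$, neither $u$ nor $-u$ lies in $W^-(y)$, and $u\notin W^+(y)$. This notion is symmetric under $u\mapsto-u$. By \eqref{eq:envelope}, regularity implies
\begin{equation}\label{eq:regular}
\ell_{y\pm u}(y)\le\psi(y)\le\phi(y+u)+\phi(y-u)-\phi(y)\qquad\text{for all }\psi\in V.
\end{equation}
The next lemma turns these bounds on values into bounds on tangent planes.

\begin{lemma}\label{lem:tangent}
Suppose $(y,u)$ and $(y+2u,u)$ are regular, and let $\psi\in V$. Then
\[
\nabla\psi(y)^Tu\le\nabla\phi(y+3u)^Tu,\qquad\text{and}\qquad \ell^\psi_y(y+tu)\le\ell_{y+3u}(y+tu)\quad\text{for all }t\ge4.
\]
\end{lemma}

\begin{proof}
Put $f(t)=\phi(y+tu)$, $a(t)=\ell^\psi_y(y+tu)$ and $p_t=\nabla\phi(y+tu)^Tu$. Convexity gives $p_1\le f(2)-f(1)\le f(3)-f(2)\le p_3$. By \eqref{eq:regular},
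\[
a(0)\ge f(1)-p_1\ge2f(1)-f(2),\qquad a(2)\le\psi(y+2u)\le f(1)+f(3)-f(2).
\]
It follows that
\[
a(0)\ge f(3)-3p_3,\qquad a(4)=2a(2)-a(0)\le2f(3)-f(2)\le f(3)+p_3.
\]
So the affine function $a(t)-f(3)-(t-3)p_3$ is nonnegative at $t=0$ and nonpositive at $t=4$. Both claims follow.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:approx} for triplets.}
Let $\eta=n^{-1/(d+1)}$. We may assume $\eta\le1/(50d)$. We will construct a set $G\subset\Omega^3$ with $|G|\ge1-8d\eta$, and linear maps $T_+,T_-$ that send $G$ into $\Omega^3$ and have a common determinant $J\in[(1-9\eta^2)^d,1]$. They will have two properties.
\begin{itemize}
\item[(a)] For $\omega\in G$ we have $h_\phi(T_-\omega)\le h_\phi(T_+\omega)$.
\item[(b)] Each $\omega\in G$ comes with at most six (point, displacement) pairs. If they are all regular, then $h_\phi(T_-\omega)\le h_\psi(\omega)\le h_\phi(T_+\omega)$ for all $\psi\in V$. When $\omega\sim\mu^3$, each pair has density at most $\eta^{-d}$ on $\R^{2d}$.
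\end{itemize}

\emph{Left triplets.} The label is $1[\ell^\psi_y(x)>\ell^\psi_z(x)]$. Put $u=\eta(x-y)$, $u'=\eta(x-z)$ and
\[
T_\pm(x,y,z)=(x,\ y\pm3u,\ z\mp3u').
\]
Here $J=(1-9\eta^2)^d$. Let $G$ be the set where $y-3u\in\Omega$ and $z-3u'\in\Omega$. Given $x$, each condition has probability $(1+3\eta)^{-d}\ge1-3d\eta$.

By convexity, $\ell_{y+tu}(x)$ is nondecreasing in $t$ for $t\le1/\eta$, and likewise for $z$. This gives (a). For (b), take the pairs $(y+tu,u)$ and $(z+tu',u')$ with $t\in\{0,\pm2\}$. Since $x=y+u/\eta$ and $1/\eta\ge4$, Lemma~\ref{lem:tangent} gives $\ell^\psi_y(x)\le\ell_{y+3u}(x)$. Applied to $-u$, it gives $\nabla\psi(y)^Tu\ge\nabla\phi(y-3u)^Tu$. Also $\psi(y)\ge\ell_{y-u}(y)\ge\ell_{y-3u}(y)$. Hence
\[
\ell_{y-3u}(x)\le\ell^\psi_y(x)\le\ell_{y+3u}(x).
\]
The same holds for $z$ and $u'$, which proves (b).

\emph{Right triplets.} The label is $1[\psi(x)-\psi(z)<\nabla\psi(y)^T(x-z)]$. Put $u=\eta(x-z)$ and
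\[
T_\pm(x,y,z)=(x\mp u,\ y\pm3u,\ z\mp u).
\]
These maps are shears that preserve $x-z$, so $J=1$. Let $G$ be the set where $x+u$, $z-u$ and $y\pm3u$ lie in $\Omega$. The first two conditions each have probability $(1+\eta)^{-d}$. We have $y+3u\in\Omega$ whenever $y\in(1-3\eta)\Omega+3\eta z$, and symmetrically for $y-3u$. So the last two conditions each have probability at least $(1-3\eta)^d$.

Both $\phi(x+tu)-\phi(z+tu)$ and $\nabla\phi(y+tu)^Tu$ are nondecreasing in $t$, which gives (a). For (b), take the pairs $(x,u)$, $(z,u)$ and $(y+tu,u)$ with $t\in\{0,\pm2\}$. By Lemma~\ref{lem:tangent},
\[
\nabla\phi(y-3u)^Tu\le\nabla\psi(y)^Tu\le\nabla\phi(y+3u)^Tu.
\]
By \eqref{eq:regular},
\[
\psi(x)-\psi(z)\le\phi(x+u)-\phi(z+u)+\big[\nabla\phi(z+u)^Tu-\phi(x)+\phi(x-u)\big].
\]
The bracket is nonpositive, because $z+u$ precedes $x-u$ on the segment from $z$ to $x$. Exchanging $x$ and $z$ gives $\psi(x)-\psi(z)\ge\phi(x-u)-\phi(z-u)$. This proves (b).

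\emph{Conclusion.} By (a) and a change of variables, the set of $\omega\in G$ with $h_\phi(T_-\omega)\ne h_\phi(T_+\omega)$ has volume
\[
\frac1J\Big(\int_{T_+G}h_\phi-\int_{T_-G}h_\phi\Big)\le\frac{1-|T_-G|}{J}=\frac1J-|G|\le18d\eta^2+8d\eta.
\]
By Lemma~\ref{lem:exchange} and the density bound in (b), the expected volume of the set of $\omega\in G$ with an irregular pair is at most $6(2d+4)/(n\eta^d)\le24d\eta$. By (b), every undecided $\omega$ lies in one of these two sets or outside $G$. Therefore $\E|U(\sigma)|\le40d\eta+18d\eta^2\le50d\eta$. \qed

\subsection*{A3 Approximation guarantees for pairs and quadruplets}

The set $V$ is closed under convex combinations, and $D_\psi$ is linear in $\psi$. Hence
\[
I(x,y)=\{D_\psi(x,y):\psi\in V\}
\]
is an interval in $[0,\infty)$. Let $v=C\log n/n$ be the threshold in (F2). We may assume $v\le1$. Let $\mathcal N$ be the event that every convex subset of $\Omega$ of volume at least $v$ contains a landmark.

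\begin{lemma}\label{lem:level}
There is a set $Z\subset\Omega^2$, depending on $\sigma$ and $\phi$, with $\E|Z|\le Cv$ and such that on $\mathcal N$
\[
\sup_{\theta>0}\big|\{(x,y):\theta\in I(x,y)\}\big|\le|Z|+Cv^{1/d}.
\]
\end{lemma}

\begin{proof}
The set $Z$ defined below does not change when $\phi$ is multiplied by a positive constant. So it suffices to treat $\theta=1$. Assume that $\mathcal N$ holds.

For $\psi\in V$ and $y\in\Omega$, put $a=\ell^\psi_y$ and call $S=\{x\in\Omega:\psi(x)\le a(x)+1\}$ a \emph{section based at $y$}. A section always comes with its data $(\psi,y,a)$. Convexity gives
\begin{equation}\label{eq:dilate}
\{\psi\le a+t\}\subset y+t(S-y)\qquad\text{for }t\ge1.
\end{equation}
If $1\in I(x,y)$, then some section based at $y$ has $\psi(x)=a(x)+1$. We say that it \emph{witnesses} $(x,y)$. In that case $x\in\partial S$.

We need one consequence of $\mathcal N$. With $C_1=(8d)^d$, for every convex $S\subset\Omega$,
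\begin{equation}\label{eq:hull}
|S|\ge C_1v\quad\Longrightarrow\quad\text{the hull of the landmarks in $S$ contains $\tfrac12E(S)$.}
\end{equation}
Indeed, an open half-space whose boundary meets $\frac12E(S)$ contains a translate of $\frac14E(S)$ lying in $S$. This translate has volume at least $v$, so it contains a landmark. Call a section \emph{large} if $|S|\ge C_1v$, and \emph{small} otherwise.

\medskip\noindent\emph{Step 1: small sections.} For a pair $(x,y)$ put $w=(x+y)/2$ and $u=(x-y)/4$. Let $Z$ be the set of pairs for which
\[
-u\in W^-(x),\qquad\text{or}\qquad u\in W^-(y),\qquad\text{or}\qquad|M_w(u)|\le C_2v,
\]
where $C_2=(4d)^dC_1+1$. By Lemma~\ref{lem:exchange} and \eqref{eq:rank}, $\E|Z|\le4^d(2/n+C_2v)$.

We claim that every pair witnessed by a small section $S$ lies in $Z$. Suppose that the first two conditions fail. Since $x-u=w+u$ and $y+u=w-u$, monotonicity of $\nabla\phi$ gives
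\[
\psi(x)+\psi(y)\ge\ell_{w+u}(x)+\ell_{w-u}(y)\ge\phi(w+u)+\phi(w-u).
\]
Put $f=\phi-a$. For all $u'\in M_w(u)$ we obtain
\[
f(w+u')+f(w-u')\le\psi(x)+\psi(y)-2a(w)=1.
\]
At landmarks $f=\psi-a\ge0$. So the convex set $\{f<0\}$ contains no landmark and has volume below $v$. It follows that $|M_w(u)|\le|\{f\le1\}|+v$. The convex sets $\{f\le1\}$ and $S$ contain the same landmarks. Since $S$ is small, \eqref{eq:hull} applied to $\{f\le1\}$ forces $|\{f\le1\}|\le(4d)^dC_1v$. So the third condition holds.

\medskip\noindent\emph{Step 2: grouping the large sections.} Choose a maximal family of large sections $S_j$, with data $(\psi_j,y_j,a_j)$ and $E_j=E(S_j)$, such that the ellipsoids $\frac14E_j$ are disjoint. The family is finite and
\begin{equation}\label{eq:packing}
\textstyle\sum_j|E_j|\le4^d.
\end{equation}
A large section $S$, with $E=E(S)$, is \emph{of class $j$} if $\frac14E$ meets $\frac14E_j$. By maximality every large section has a class. We claim that if $S$ is of class $j$, then
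\begin{equation}\label{eq:engulf}
S\subset CE_j,\qquad E_j\subset CE,\qquad|a-a_j|\le C\ \text{ on }E_j.
\end{equation}
At the landmarks in $S$ we have $a_j\le\psi_j=\psi\le a+1$. By \eqref{eq:hull}, $a_j-a\le1$ on $\frac12E$. Symmetrically, $a-a_j\le1$ on $\frac12E_j$. Thus the affine function $1+a-a_j$ is nonnegative on $\frac12E$ and is at most $2$ at some point of $\frac14E$. It therefore takes values in $[0,4]$ on the translate of $\frac14E$ centered at that point. Hence $|a-a_j|\le C$ on $S$, and symmetrically on $S_j$.

It follows that the landmarks in $S$ satisfy $\psi_j\le a_j+C$. By \eqref{eq:hull} and \eqref{eq:dilate}, $\frac12E\subset y_j+C(S_j-y_j)$, and so $S\subset CE_j$. Symmetrically $S_j\subset CE$. This proves \eqref{eq:engulf}.

Fix $j$. In Steps 3 and 4 we use affine coordinates in which $E_j$ is the unit ball, and we subtract $a_j$ from $\phi$ and from every member of $V$. By \eqref{eq:engulf}, every section of class $j$ now lies in a fixed cube $Q=[-C,C]^d$, contains a ball of radius $\rho_0=c$, and has $|a(0)|+\|\nabla a\|\le C$. Every ball in $\Omega$ of radius
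\[
\epsilon=(v/|E_j|)^{1/d}
\]
contains a landmark, where $|E_j|$ still denotes the original volume. We will show that, in the new coordinates,
\begin{equation}\label{eq:goal}
\text{the pairs witnessed by sections of class $j$ lie in a set of volume at most $C\epsilon$.}
\end{equation}
These pairs lie in $Q^2$, so we may assume $2\epsilon\le\rho_0$.

\medskip\noindent\emph{Step 3: the tangent plane is nearly determined.} Let $S\supset B(z,\rho_0)$ be of class $j$, and let $r=2\epsilon/\rho_0$. For $x\in S$, the ball $B(x+r(z-x),2\epsilon)$ lies in $S$. Hence
\begin{equation}\label{eq:dense}
\text{every point of $S$ is within $C\epsilon$ of a landmark in $S$.}
\end{equation}
When $x$ is the base point $y$, convexity gives $0\le\psi-a\le r$ on this ball. Take a landmark $Y$ within $\epsilon$ of its center. The vector $\nabla\phi(Y)-\nabla a$ is a subgradient of $\psi-a$ at $Y$, so its norm is at most $r/\epsilon=2/\rho_0$. Thus there are constants $C_3\ge3$ and $R_0$, depending only on $d$, such that
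\begin{equation}\label{eq:anchor}
\text{some landmark $Y\in B(y,C_3\epsilon)$ has $\|\nabla\phi(Y)\|\le R_0$.}
\end{equation}

Let $R=R_0+2$, and define the convex $R$-Lipschitz function
\[
F(x)=\inf_{w\in\Omega}\{\phi(w)+R\|x-w\|\},\qquad x\in\R^d.
\]
It has the following two properties.
\begin{itemize}
\item[(i)] If $\|\nabla\phi(w)\|\le R$, then $\nabla\phi(w)\in\partial F(w)$. Indeed, $\ell_w\le F$ everywhere, with equality at $w$.
\item[(ii)] If all subgradients of $F$ on an open ball have norm below $R$, then the ball lies in $\Omega$ and $F=\phi$ on it. Indeed, for $x$ in the ball and $p\in\partial F(x)$, we have $\phi(w)+R\|x-w\|\ge F(x)+(R-\|p\|)\|x-w\|$. So minimizing sequences converge to $x$. The ball therefore lies in the closure of $\Omega$, hence in $\Omega$, and $F(x)=\phi(x)$ by continuity.
\end{itemize}
Let $\osc(y)\le2R$ be the diameter of the set of all subgradients of $F$ on $B(y,C_3\epsilon)$. We claim that any two sections of class $j$ based at $y$, with tangent planes $a$ and $a'$, satisfy
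\begin{equation}\label{eq:planes}
|a-a'|\le C\osc(y)\quad\text{on }Q.
\end{equation}
If $\osc(y)\ge1$, this holds because $a$ and $a'$ are bounded on $Q$. Suppose $\osc(y)<1$. By \eqref{eq:anchor}, (i) and (ii), the ball $B(y,C_3\epsilon)$ lies in $\Omega$ and $F=\phi$ on it. Put $\delta=C_3\epsilon\osc(y)$. Then $\phi\le\ell_y+\delta$ on this ball, and
\[
a(y)=\psi(y)\ge\ell_Y(y)\ge\phi(y)-\delta.
\]
Let $q=\nabla a-\nabla\phi(y)$, and let $e$ be a unit vector with $q^Te=\|q\|$. There is a landmark $Y'\in B(y+2\epsilon e,\epsilon)$, and $a(Y')\le\phi(Y')\le\ell_y(Y')+\delta$. Hence
\[
a(y)-\phi(y)+\epsilon\|q\|\le\delta.
\]
The last two displays give $|a(y)-\phi(y)|\le\delta$ and $\|q\|\le2\delta/\epsilon$. So $|a-\ell_y|\le C\osc(y)$ on $Q$. The same holds for $a'$, which proves \eqref{eq:planes}.

Next we show that $\osc$ is small on average. Put $\rho=2\sqrt d\,C_3\epsilon$ and
\[
\Gamma(y)=\sum_{i=1}^d\big[F(y+\rho e_i)+F(y-\rho e_i)-2F(y)\big].
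\]
Subtract from $F$ a tangent plane at $y$. The result takes values in $[0,\Gamma(y)]$ on the hull of the points $y\pm\rho e_i$, which contains $B(y,2C_3\epsilon)$. Hence $\osc(y)\le2\Gamma(y)/(C_3\epsilon)$. The integral of the $i$-th summand along a segment parallel to $e_i$ telescopes, and is at most $2R\rho^2$. Therefore
\begin{equation}\label{eq:osc}
\int_Q\osc(y)\,dy\le C\epsilon.
\end{equation}

\noindent\emph{Step 4: the section is nearly determined.} Let $S$ and $S'$ be sections of class $j$ based at the same point $y$. By \eqref{eq:planes}, a landmark in $S$ satisfies $\psi'=\psi\le a'+1+C\osc(y)$. By \eqref{eq:dilate}, it is within $C\osc(y)$ of $S'$. By \eqref{eq:dense} and symmetry, the Hausdorff distance between $S$ and $S'$ is at most $\gamma(y):=C(\epsilon+\osc(y))$.

Every $x\in\partial S$ is then within $\gamma(y)$ of $\partial S'$. This is clear if $x$ is not interior to $S'$. If $x$ were interior to $S'$ at depth more than $\gamma(y)$, moving from $x$ along an outer normal of $S$ would produce a point of $S'$ farther than $\gamma(y)$ from $S$.

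So, for fixed $y$, all $x$ such that $(x,y)$ is witnessed in class $j$ lie within $\gamma(y)$ of the boundary of one convex subset of $Q$. This neighborhood has volume at most $C\gamma(y)$. Integrating over $y\in Q$ and using \eqref{eq:osc} proves \eqref{eq:goal}.

Finally, return to the original coordinates and sum over $j$. Since $|E_j|\le1$, \eqref{eq:packing} shows that the pairs witnessed by large sections lie in a set of volume at most
\[
C\sum_j|E_j|^2\,(v/|E_j|)^{1/d}\le Cv^{1/d}\sum_j|E_j|\le Cv^{1/d}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:approx} for pairs and quadruplets.}
Let $\beta=|Z|+Cv^{1/d}$ on $\mathcal N$, and let $\beta=1$ otherwise. Then $\E\beta\le Cv^{1/d}$. An undecided pair has $1\in I(x,y)$, so for pairs $|U(\sigma)|\le\beta$.

For quadruplets, fix $\sigma$ and put $I=I(x,y)$ and $I'=I(z,w)$. Under $\mu^4$ these intervals are independent and identically distributed. Say that $I$ \emph{covers} $\theta\ge0$ if either $\theta\in I\setminus\{0\}$, or $I\supset(\theta,\theta+t)$ for some $t>0$. Lemma~\ref{lem:level} bounds the probability of the first event by $\beta$. Applied at the levels $\theta+1/i$, together with Fatou's lemma, it bounds the probability of the second by $\beta$ as well.

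Suppose $(x,y,z,w)$ is undecided. Then $I'\ne\{0\}$, and a convex combination of two members of $V$ produces a tie, so $I\cap I'\ne\emptyset$. We claim that one of the intervals covers the infimum of the other. Name them $I_1,I_2$ so that $\inf I_1\le\inf I_2=\theta$. If $I_1$ contains a number above $\theta$, it covers $\theta$. Otherwise the common point is $\theta$ itself, and $I_1$ covers $\theta$ unless $\theta=0$. In that last case $I_1=\{0\}$, while $I_2$ contains $0$ and a positive number, so $I_2$ covers $\inf I_1$. By independence, $|U(\sigma)|\le4\beta$.

The last assertion of Theorem~\ref{thm:approx} holds for all four kinds of supervision, because both $\phi$ and $\max_i\ell_{Y_i}$ belong to $V$. \qed

\subsection*{A4 Complexity of sketches}

\textbf{Proof of Lemma~\ref{lem:growth}.}
By Lemma~\ref{lem:interp}, $\omega\in H_b(\sigma)$ if and only if a certain system of $O(n)$ linear inequalities is feasible. Its $q=k(d+1)$ unknowns are the values and subgradients at the entries of $\omega$. It consists of the inequalities \eqref{eq:interp} that involve these entries, and one more, possibly strict, that expresses the label $b$.

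By Helly's theorem, the system is feasible exactly when every subsystem of at most $q+1$ inequalities is feasible. Such a subsystem involves at most $q+1$ landmarks and has one of $O(1)$ forms. By the Tarski--Seidenberg theorem, its feasibility is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in $\omega$ and the data of those landmarks.

So the traces on $2m$ fixed tuples are determined by the signs of at most $Cmn^{q+1}$ polynomials of degree at most $C$ in the $n(2d+1)$ coordinates of $\sigma$. By (F4) there are at most $m^{Cn}$ possibilities. \qed

\subsection*{A5 Generalization error}

\textbf{Proof of Theorem~\ref{thm:gen}.}
We may assume that $m$ exceeds a constant depending on $d$. Let $\nu=1$ for triplets and $\nu=\log m$ otherwise, so that $r_m^{s+1}=\nu\log m/m$. Put $n_j=2^j$ for $1\le j\le J$, where $J$ is the largest integer with $n_J\le m\,r_m/\log m$. Define
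\[
\alpha_j=C(\nu/n_j)^{1/s}\ge\alpha(n_j),\qquad t_j=C\,\frac{n_j\log m+m^{1/3}}{m}.
\]
Then $\alpha_J\le Cr_m$ and $\sum_jt_j\le Cr_m$.

Let $\psi$ be any generator. By Theorem~\ref{thm:approx} and \eqref{eq:density}, for each $j$ there is a sketch $\sigma_j$ of size $n_j$ with $\psi\in V(\sigma_j)$ and $P(U_j)\le\Lambda\alpha_j$, where $U_j=U(\sigma_j)\times\{0,1\}$. Define
\[
A=\{(\omega,b):h_\psi(\omega)\ne b\},\qquad A_j=\{(\omega,b):1[\omega\in H_1(\sigma_j)]\ne b\}.
\]
The sets $A$ and $A_j$ agree outside $U_j$. Hence $A_j\setminus A_{j-1}$ and $A_{j-1}\setminus A_j$ have probability at most $C\Lambda\alpha_j$.

As $\psi$ varies, each of these two differences ranges over a class with at most $m^{Cn_j}$ traces on $2m$ points, by Lemma~\ref{lem:growth}. The same holds for $A_1$ with $j=1$, and for $U_J$ with $j=J$. Apply (F5) to these $2J$ classes with $\delta=\exp(-m^{1/3})/(2J)$. Now write
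\[
1_A=1_{A_1}+\sum_{j=2}^J\big(1_{A_j}-1_{A_{j-1}}\big)+\big(1_A-1_{A_J}\big),
\]
and bound the contribution of the last term by $P(U_J)+P_m(U_J)$. With probability at least $1-\exp(-m^{1/3})$, simultaneously for all $\psi$,
\[
|P(A)-P_m(A)|\le C\sqrt{t_1}+C\sum_{j=1}^J\Big(\sqrt{\Lambda\alpha_jt_j}+t_j\Big)+C\Lambda\alpha_J.
\]
We have $\sqrt{t_1}\le Cm^{-1/3}\le Cr_m$. Since $s\ge2$, the numbers $\alpha_jn_j$ increase geometrically, while the $\alpha_j$ decrease geometrically. Hence
\[
\sum_j\sqrt{\alpha_jt_j}\le C\sqrt{\alpha_Jn_J\log m/m}+C\nu^{1/(2s)}m^{-1/3}\le Cr_m.
\]
Since $\Lambda\ge1$, this proves the uniform bound. The two consequences follow from it and from Section~\ref{sec:algo}. \qed

\subsection*{A6 Lower bounds}

\begin{lemma}\label{lem:family}
For each kind of supervision and every $0<\epsilon\le c$, there are an integer $M\in[c\epsilon^{-s},C\epsilon^{-s}]$, smooth generators $\phi_\tau$ indexed by $\tau\in\{0,1\}^M$, and disjoint sets $A_1,\dots,A_M\subset\Omega^k$, such that:
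\begin{itemize}
\item[(a)] $\mu^k(A_j)\ge c\epsilon^{s+1}$, and $h_{\phi_\tau}=\tau_j$ on $A_j$;
\item[(b)] if $\tau$ and $\tau'$ differ in one coordinate, then $\mu^k(h_{\phi_\tau}\ne h_{\phi_{\tau'}})\le C\epsilon^{s+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) we may assume $B(0,5)\subset\Omega\subset B(0,10d)$. Fix a $C^\infty$ function $\chi$ with compact support in $B(0,1)$ and with $\chi(\xi)=\xi_1$ on $B(0,\frac12)$. Let $\kappa>0$ be a small constant depending on $d$.

In both constructions we choose affine maps $L_j$ such that the \emph{cells} $Q_j=\{\|L_jx\|<1\}$ are disjoint, lie in $B(0,\frac1{10})$, and have volume of order $\epsilon^s$. The bit $\tau_j$ adds a multiple of $\chi\circ L_j$ to a base function $\phi_0$. Write $Q_j'=\{\|L_jx\|<\frac12\}$. The set $A_j$ will require $y\in Q_j'$, so these sets are disjoint.

Changing $\tau_j$ affects only tuples with an entry in $Q_j$. So for (b) it suffices to find a set $X$ of tuples with two properties. Outside $X$, the label must not depend on $\tau$. Given any one entry of the tuple, $X$ must have conditional probability $O(\epsilon)$.

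\medskip\noindent\emph{Pairs and quadruplets.} Let the centers $o_j$ be the points of $3\epsilon\mathbb Z^d\cap B(0,\frac1{20})$. Put $L_jx=(x-o_j)/\epsilon$ and
\[
\phi_\tau(x)=\|x\|^2+\kappa\epsilon^2\sum_j\tau_j\chi(L_jx).
\]
The Hessian is positive definite for small $\kappa$, and $D_{\phi_\tau}(x,y)=\|x-y\|^2+O(\epsilon)$. Let $T=1$ for pairs and $T=\|z-w\|^2$ for quadruplets. Take $X=\{|\,\|x-y\|^2-T\,|\le C\epsilon\}$. Since $d\ge2$, the squared distance from a fixed point of $\Omega$ to a uniform point has density at most $C$. This gives (b).

Let $A_j$ be defined by
\[
y\in Q_j',\qquad x_1>0.6,\qquad T<\|x-y\|^2<T+\kappa\epsilon/2.
\]
For quadruplets, require also $z\in B(e_1,\frac1{10})$ and $w\in B(2e_1,\frac1{10})$. Given the other entries, $x$ ranges over a constant fraction of a spherical shell whose radius is of order $1$ and whose thickness is of order $\epsilon$. So $\mu^k(A_j)\ge c\epsilon^{d+1}$. On $A_j$, only $y$ lies in a cell, and
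\[
D_{\phi_\tau}(x,y)=\|x-y\|^2-\tau_j\kappa\epsilon\,(x-o_j)_1,\qquad (x-o_j)_1\ge\tfrac12.
\]
This gives (a).

\medskip\noindent\emph{Triplets.} Write $x=(x',x_d)$ with $x'\in\R^{d-1}$, and put
\[
N=\epsilon^{-2},\qquad g(x)=x_d+\tfrac12\|x'\|^2,\qquad\phi_0=e^{Ng}.
\]
Let the centers $o_j$ be the points $o\in B(0,\frac1{20})$ with $o'\in3\epsilon\mathbb Z^{d-1}$ and $g(o)\in4\epsilon^2\mathbb Z$. Their number is of order $\epsilon^{-(d+1)}$. Define
\[
L_jx=(\xi,t)=\Big(\frac{x'-o_j'}{\epsilon},\ N\nabla g(o_j)^T(x-o_j)\Big),\qquad
\phi_\tau=\phi_0+\kappa\sum_j\tau_j\,\phi_0(o_j)\,\chi\circ L_j.
\]
We have the exact identity $N(g(x)-g(o_j))=t+\frac12\|\xi\|^2$. On $Q_j$, therefore, $\|x'-o_j'\|<\epsilon$ and $|g(x)-g(o_j)|<\frac32\epsilon^2$. So the cells are disjoint.

In the coordinates $(\xi,t)$, the restriction of $\phi_\tau$ to $Q_j$ is
\[
\phi_0(o_j)\big[\exp(t+\tfrac12\|\xi\|^2)+\kappa\tau_j\chi(\xi,t)\big].
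\]
The Hessian of the exponential is uniformly positive definite on the unit ball. Hence $\phi_\tau$ is a smooth generator for a small $\kappa$ independent of $\epsilon$. Using $\nabla g(o_j)=\nabla g(y)+O(\epsilon)$ for $y\in Q_j$, we also obtain, for all $y\in\Omega$,
\begin{equation}\label{eq:grad}
\tfrac12\phi_0(y)\le\phi_\tau(y)\le2\phi_0(y),\qquad
\nabla\phi_\tau(y)=N\phi_0(y)\big[\theta\,\nabla g(y)+O(\epsilon)\big],
\end{equation}
with a scalar $\theta=\theta(\tau,y)\in[\frac12,2]$.

Let $X$ be the set of triplets for which at least one of the six quantities
\[
g(x)-g(y),\quad g(y)-g(z),\quad g(x)-g(z),\quad\nabla g(y)^T(x-y),\quad\nabla g(z)^T(x-z),\quad\nabla g(y)^T(x-z)
\]
has absolute value at most $C_0\epsilon$, for a large constant $C_0$. Each quantity has slope $\pm1$ in the last coordinate of two different entries. So $X$ has conditional probability $O(\epsilon)$ given any one entry.

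Outside $X$, the values of $\phi_0$ at the three entries differ by factors of at least $e^{1/\epsilon}$. Write the label as $1[\Delta_\tau>0]$, where
\[
\Delta_\tau=\ell^{\phi_\tau}_y(x)-\ell^{\phi_\tau}_z(x)\ \ \text{(left)},\qquad
\Delta_\tau=\nabla\phi_\tau(y)^T(x-z)-\phi_\tau(x)+\phi_\tau(z)\ \ \text{(right)}.
\]
By \eqref{eq:grad}, outside $X$ each term has a sign that does not depend on $\tau$. Its absolute value lies between $\frac12\phi_0$ and $CN\phi_0$, evaluated at the entry where the term uses the generator. So the term with the largest value of $g$ decides the label, whatever $\tau$ is. This gives (b).

For (a), take $y\in Q_j'$, $z\in B(-3e_d,\frac1{10})$ and $\|x'-e_1\|<\frac1{10}$. Let $x_d$ range over $(x^*-1,x^*+1)$, where $x^*=0$ for left triplets and $x^*=-3$ for right triplets. Then $x$ and $z$ lie in $\Omega$ and in no cell. Put $\gamma=\kappa\phi_0(o_j)/(2\epsilon)$. Near $y$, the $j$-th perturbation equals the affine function $2\gamma(\,\cdot-o_j)_1$. Hence $\Delta_\tau=\Delta_0$ if $\tau_j=0$, and $\Delta_\tau\ge\Delta_0+\gamma$ if $\tau_j=1$. Let $A_j$ consist of those of these triplets with $-\gamma<\Delta_0<0$. The label on $A_j$ is $\tau_j$.

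It remains to bound the measure of $A_j$. Fix $y$, $z$ and $x'$. We have $g(z)\le g(y)-1$, and for right triplets also $g(x)\le g(y)-1$. For small $\epsilon$, the function $x_d\mapsto\Delta_0/(N\phi_0(y))$ is therefore within $\frac14$ of $x_d-x^*$, and its derivative lies in $[\frac12,2]$. So $-\gamma<\Delta_0<0$ holds on an interval of length at least $\gamma/(2N\phi_0(y))\ge c\epsilon$. Thus $\mu^3(A_j)\ge c\epsilon^{d+2}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
1) Take $\epsilon=c\,m^{-1/(s+1)}$, and let $\tau$ be uniform on $\{0,1\}^M$. Fix $j$, and run the learner on $\tau$ and on $\tau$ with bit $j$ flipped, using the same tuples and the same internal randomness. By Lemma~\ref{lem:family}(b), the two labeled samples coincide with probability at least $1-Cm\epsilon^{s+1}\ge\frac12$. In that case the outputs coincide, and by (a) their errors on $A_j$ add up to $\mu^k(A_j)$. Averaging over $\tau$ and summing over $j$, the expected error is at least $\frac14\sum_j\mu^k(A_j)\ge c\epsilon$. Some $\tau$ attains at least this average.

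2) Take $\epsilon=c_0(K\log K)^{-1/s}$ with $c_0$ small. Suppose that every $\phi_\tau$ has a max-affine approximation $f_\tau$ with at most $K$ pieces and $\mu^k(h_{f_\tau}\ne h_{\phi_\tau})\le c_1\epsilon$. Draw $\omega_j$ uniformly from $A_j$ for each $j$. Almost surely, every $f_\tau$ is differentiable at all the entries. By (a), for small $c_1$, the expected Hamming distance between $\tau$ and $(h_{f_\tau}(\omega_j))_j$ is at most $M/8$.

Hence, for some such choice of the $\omega_j$, this distance is at most $M/4$ for at least half of all $\tau$. A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. So the functions $f_\tau$ produce at least $\frac12e^{M/8}$ label vectors.

On the other hand, the label vector is determined by the signs of at most $CMK^4$ affine functions of the $K(d+1)$ coefficients. These signs identify the active pieces and the outcome for each choice of active pieces. By (F4) there are at most $(CMK)^{CK}$ label vectors. Since $M\ge c\,c_0^{-s}K\log K$, this is a contradiction when $c_0$ is small enough. \qed

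\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. \emph{ICLR}, 2024.
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 296, 1983.
\bibitem{banerjee} A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. \emph{JMLR}, 6, 2005.
\bibitem{barany} I. B\'ar\'any and D. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem{bellet} A. Bellet and A. Habrard. Robustness and generalization for metric learning. \emph{Neurocomputing}, 151, 2015.
\bibitem{boucheron} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{boyd} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
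\bibitem{bronshtein} E. Bronshtein. $\epsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{caffarelli} L. Caffarelli and C. Guti\'errez. Real analysis related to the Monge--Amp\`ere equation. \emph{Trans. AMS}, 348, 1996.
\bibitem{cilingir} K. Cilingir, R. Manzelli, and B. Kulis. Deep divergence learning. \emph{ICML}, 2020.
\bibitem{efron} B. Efron. The convex hull of a random set of points. \emph{Biometrika}, 52, 1965.
\bibitem{goldberg} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{han} Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Annals of Statistics}, 49, 2021.
\bibitem{haussler} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
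\bibitem{jain} L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. \emph{NeurIPS}, 2017.
\bibitem{kane} D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{kumar} A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.
\bibitem{lu} F. Lu, E. Raff, and F. Ferraro. Neural Bregman divergences for distance learning. \emph{ICLR}, 2023.
\bibitem{park} Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.
\bibitem{source} A. Siahkamari, X. Xia, V. Saligrama, D. Casta\~n\'on, and B. Kulis. Learning to approximate a Bregman divergence. \emph{NeurIPS}, 2020. arXiv:1905.11545.
\bibitem{tatli} G. Tatli, Y. Chen, B. Mason, R. Nowak, and R. Korlakai Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
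\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 133, 1968.
\bibitem{wendel} J. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.
\bibitem{wu} L. Wu, R. Jin, S. Hoi, J. Zhu, and N. Yu. Learning Bregman distance functions and its application for semi-supervised clustering. \emph{NeurIPS}, 2009.
\end{thebibliography}

\end{document}
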